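# Optimal noise-to-state gains for deterministic distributed convex optimization with bounded messages over a digraph

Claude

*Autonomous unpublished manuscript*

**Abstract** Known noise-to-state estimates for distributed optimization are linear in the noise power. This paper determines, up to constant factors, how far they can be improved. The costs are scalar, smooth and strongly convex, with minimizers in a known interval. Messages have bounded amplitude, and the links carry independent noises of bounded mean power with bounded, possibly time-varying intensities. For deterministic algorithms and estimates uniform over the noise laws, the best gains form an explicit finite list of multilinear polynomials determined by the cuts of the digraph. In particular, with local noise power $S_0\le1$, link noise power $S\le1$ and edge connectivity $k$, the optimal mean-square gain has order $S_0+S^{\lceil k/2\rceil}$. The lower bound allows unlimited memory and bandwidth. It is attained, with an exponential transient, by a finite-dimensional algorithm designed for the given digraph, in which each agent broadcasts one scalar signal. For stationary noise with constant intensities, the same order is optimal among continuous autonomous algorithms with bounded convex invariant sets. A common clock and unlimited bandwidth then remove the link term.

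**Keywords** distributed optimization, random differential equations, noise-to-state stability, lower bound, edge connectivity

## 1 Introduction

In the distributed optimization problem (DOP), $n$ agents with private costs communicate over a digraph in order to solve

$$\min_{x\in\mathbb R} f(x),\qquad f=\sum_{i=1}^n f_i. \tag{1}$$

Under persistent noise, an algorithm is judged by its noise-to-state (NOS) gain, which bounds the error that remains after the transient.

Mateos-Núñez and Cortés [2] proved an exponential NOS estimate for white noise. Wang, Wang, Wu and Wang [1] used the framework of [3] to treat nonlinear agents. In their model, each channel is disturbed by an independent process of bounded mean power, multiplied by a bounded time-varying intensity. Their bound is linear in the power, and they reduce its coefficient by a grid search. Decaying step sizes suppress link noise that is centered and independent over time [4,5], but a power bound provides no such averaging. It is therefore natural to ask whether the linear gain is forced by the model of [1].

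The closest tools come from two other subjects. Reliable communication under Byzantine faults is governed by connectivity [6,7], including when links fail at random [8]. For general families of faulty sets [9], the condition is that no two of them cover a cut [10]. These results assume that the other links are noiseless. In analog communication over a Gaussian channel, smooth modulations cannot beat a linear distortion law [11], whereas fractal ones can [12]. The effect of a jammer constrained only in expected power was studied in [13]. To our knowledge, the optimal NOS gain of a network in which every link is noisy at all times has not been determined.

Under the assumptions of Section 2, which include bounded messages and deterministic algorithms, this paper makes three contributions. First, the gain of every algorithm is shown to dominate one of finitely many explicit polynomials in the noise powers. Second, each polynomial is attained up to a constant by a continuous-time algorithm that uses the digraph but not the powers. For equal link powers the optimal exponent is $\lceil k/2\rceil$, so a linear gain in the link noise is optimal exactly when $k\le2$. Third, we determine how the exponent changes when the messages are Hölder continuous in the data, and when the intensities are constant. The results also apply to average consensus.

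## 2 Preliminaries and problem formulation

### 2.1 Notations and preliminaries

The Euclidean norm is $\|\cdot\|$, expectation is $\mathrm E$, and $\operatorname{sat}$ is the projection onto $[-1,1]$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on time, the initial state or the noise.

The encoder below is a case of Assouad's snowflake embedding [14], and the decoder is a McShane-type extension formula.

**Lemma 1.** For each $\gamma\ge1$ there are an integer $D$ and continuous maps $\Gamma:[-1,1]\to[0,1]^D$ and $\Delta:\mathbb R^D\to[-1,1]$ such that

$$\|\Gamma(a)-\Gamma(b)\|\le C|a-b|^{1/\gamma},\qquad |\Delta(v)-a|\le C\|v-\Gamma(a)\|^\gamma \tag{2}$$

for all $a,b\in[-1,1]$ and $v\in\mathbb R^D$.

*Proof.* Put $\alpha=1/\gamma$. We first construct $\Gamma$ with $\|\Gamma(a)-\Gamma(b)\|$ comparable to $|a-b|^\alpha$. If $\gamma=1$, an affine map suffices. Otherwise, let $\mu=\min\{\alpha,1-\alpha\}$, choose an integer $J$ with $2^{-J\mu}\le1/11$, and set

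$$\Gamma_l(a)=\sum_{j\ge0,\ j\equiv l\ (\mathrm{mod}\ J)}2^{-j\alpha}\exp(\mathrm i2^ja),\qquad l=0,\dots,J-1.$$

For $a\ne b$, choose $j_0\ge0$ with $1\le2^{j_0}|a-b|\le2$. Between $a$ and $b$, the $j$th term changes by at most

$$2^{-j\alpha}\min\{2,2^j|a-b|\}\le2\cdot2^{-j_0\alpha}2^{-\mu|j-j_0|}.$$

Summing gives the upper estimate. Term $j_0$ changes by at least $2\sin(1/2)2^{-j_0\alpha}>0.9\cdot2^{-j_0\alpha}$. The other terms in its residue class change by at most $0.4\cdot2^{-j_0\alpha}$ in total. This gives the lower estimate. Take real and imaginary parts, and rescale and translate into $[0,1]^{2J}$.

By the lower estimate, there is an $M$ such that

$$|a-b|\le M\|v-\Gamma(a)\|^\gamma+M\|v-\Gamma(b)\|^\gamma$$

for all $a,b,v$. Hence $\min_{b\in[-1,1]}\{b+M\|v-\Gamma(b)\|^\gamma\}$ lies within $M\|v-\Gamma(a)\|^\gamma$ of $a$. Let $\Delta(v)$ be the saturation of this minimum. ∎

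### 2.2 Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected digraph with $n\ge2$ agents. Parallel links are allowed, and balance is not required. For $\emptyset\ne U\subsetneq\mathcal V$, the *cut* $\delta(U)$ is the set of links from $U$ to its complement. The edge connectivity is $k=\min_U|\delta(U)|$, and we put $r=\lceil k/2\rceil$.

A family $\mathcal T$ of subsets of $\mathcal E$ is *tolerable* if it contains $\emptyset$, is closed under taking subsets, and no union of two members contains a cut. The last condition, familiar from [9,10], says that deleting $A\cup B$ leaves $\mathcal G$ strongly connected for all $A,B\in\mathcal T$. Let $\mathcal M(\mathcal T)$ consist of the inclusion-minimal sets outside $\mathcal T$.

The family $\mathcal T_r=\{A:|A|\le r-1\}$ is tolerable because $2r-2<k$. The members of $\mathcal M(\mathcal T_r)$ are the sets of $r$ links.

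### 2.3 Problem formulation

As in [1], agent $i$ has scalar states obeying

$$\dot z_i=g_{i1}(z_i,x_i)+d_{i1}(t),\qquad \dot x_i=g_{i2}(z_i,x_i)+u_i+d_{i2}(t). \tag{3}$$

It measures $x_i$ and $\nabla f_i(x_i)+d_{i3}(t)$. The sender of link $e$ transmits $m_e(t)\in\mathbb R^p$, and the receiver obtains

$$\tilde m_e(t)=m_e(t)+\varphi_e(t)\sigma_e(t),\qquad \|m_e(t)\|\le1. \tag{4}$$

The designer may choose the dimension $p$.

**Assumption 1.** Each $f_i$ is $\varpi$-strongly convex, has a $\bar\nu$-Lipschitz gradient, and has its minimizer in $[-1,1]$. Thus the solution $x^*$ of (1) lies in $[-1,1]$.

**Assumption 2.** The functions $g_{i1},g_{i2}$ are $L$-Lipschitz. There is a $\theta>0$ such that, for every $a\in[-1,1]$, some $z_i^a$ satisfies $(z-z_i^a)g_{i1}(z,a)\le-\theta(z-z_i^a)^2$ for all $z$.

**Assumption 3.** The intensities $\varphi_e$ are measurable, with $\|\varphi_e(t)\|\le1$. The scalar processes $d_{il}$ and $\sigma_e$ are measurable, the $\sigma_e$ are mutually independent, and

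$$\sup_t\mathrm E\,d_{il}(t)^2\le S_0,\qquad \sup_t\mathrm E\,\sigma_e(t)^2\le S_e.$$

We write $\mathbf S=(S_0,(S_e)_{e\in\mathcal E})\in[0,1]^{1+|\mathcal E|}$.

**Remark 1.** Assumption 2 is a quadratic version of Assumptions 6 and 7 in [1], imposed at every possible optimum. The amplitude bound in (4) does not appear in [1]. Some such bound is needed for the question to have content, since growing amplification would otherwise remove all link noise.

An *algorithm* gives each agent a deterministic causal rule that produces $u_i$ and its outgoing messages from its initial state, measurements and received signals. The rules may use the digraph, the plants, a common clock and unlimited memory.

We require only the following well-posedness. Take finitely many copies of agents, with any admissible costs and initial states, and feed each input for a link $e$ by the output for $e$ of a copy of its sender. Without noise, this system must have a solution on $[0,\infty)$. Sampled-data algorithms with a transmission delay have this property, as do Carathéodory state equations without finite escape.

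The target problem is to find the smallest gains of such algorithms. They will be the polynomials

$$\rho_{\mathcal T}(\mathbf S)=S_0+\sum_{A\in\mathcal M(\mathcal T)}\ \prod_{e\in A}S_e. \tag{5}$$

For a tolerable $\mathcal T$ and a parameter $\gamma\ge1$, we design an algorithm in two layers.

(1) *Optimization layer.* For each $h=(A,B)\in\mathcal T^2$, choose a spanning tree $T_h^+$ directed away from agent 1 and a spanning tree $T_h^-$ directed toward agent 1, both avoiding $A\cup B$. Define

$$\operatorname{vote}(a^h)=\max_{A\in\mathcal T}\min_{B\in\mathcal T}a^{(A,B)}.$$

Agent 1 keeps an estimate $y$. With $\Lambda=2n\bar\nu$ and constants $K,\varepsilon>0$, let

$$\begin{aligned}
u_i&=\dot\varsigma_i+\varsigma_i,\qquad \dot\varsigma_i=-K(x_i-\hat y_i),\qquad \hat y_i=\operatorname{vote}(y_i^h),\\
\dot b_i&=-b_i+\operatorname{sat}\big((\nabla f_i(x_i)+d_{i3})/\Lambda\big),\\
\dot y&=\varepsilon\big(\operatorname{sat}(y-\operatorname{vote}(q_1^h))-y\big).
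\end{aligned}\tag{6}$$

The form of $u_i$ is taken from [1]. Write $[a]_e$ for the decoded value of a number $a$ sent over link $e$. Put $y_1^h=y$ and

$$y_i^h=[y_j^h]_e\ \text{ for } e:j\to i\text{ in }T_h^+,\qquad
q_i^h=\operatorname{sat}\Big(b_i+\sum_{e:j\to i\text{ in }T_h^-}[q_j^h]_e\Big). \tag{7}$$

(2) *Communication layer.* Agent $j$ lists the coordinates of all $\Gamma(y_j^h)$ and $\Gamma(q_j^h)$ in a vector $v_j\in[0,1]^N$. A selector $\ell_j(t)$ cycles through $1,\dots,N$, spending one time unit on each value, with an arbitrary phase. On all outgoing links, the agent broadcasts the scalar

$$m_j=\frac{2\ell_j-1+v_{j,\ell_j}}{2N}. \tag{8}$$

Coordinate $l$ is thus sent in the band $I_l=[(2l-1)/(2N),\,l/N]$. Let $w_l(m)=\max\{0,1-2N\operatorname{dist}(m,I_l)\}$, and let $\beta_l(m)$ be the projection of $2Nm-2l+1$ onto $[0,1]$. For each coordinate that it needs, the receiver runs

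$$\dot\zeta_{e,l}=w_l(\tilde m_e)\big(\beta_l(\tilde m_e)-\zeta_{e,l}\big). \tag{9}$$

Finally, $[a]_e=\Delta(\zeta)$, where $\zeta$ is the block of filters that corresponds to $\Gamma(a)$.

We also use a *parallel version* without selectors. It has $p=N$, $m_j=v_j/\sqrt N$ and $w_l\equiv1$, and $\beta_l(m)$ is the projection onto $[0,1]$ of the $l$th coordinate of $\sqrt N m$.

The ranges $y,b_i\in[-1,1]$ and $\zeta_{e,l}\in[0,1]$ are forward invariant, and the initial states are otherwise arbitrary. The right-hand sides are continuous in the state and grow at most linearly, so solutions exist for all time.

The encoder turns a small noise into a decoding error of order $\gamma$ in that noise, and the vote discards links on which the noise is large. The band of a received value identifies its coordinate, so no synchronization is needed. It also prevents a corrupted coordinate from leaking into the others at the next hop.

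## 3 Noise-to-state gain analysis

Let $\boldsymbol x=\operatorname{col}(x_1,\dots,x_n)$ and $\boldsymbol x^*=x^*1_n$.

**Definition 1.** The *gain* of an algorithm is

$$\rho(\mathbf S)=\sup_{\text{costs, initial states}}\ \limsup_{t\to\infty}\ \sup_{d,\sigma,\varphi}\ \mathrm E\|\boldsymbol x(t)-\boldsymbol x^*\|^2,$$

where the suprema respect Assumptions 1 and 3. If solutions are not unique, the error is the supremum over solutions on $[0,t]$, and $\mathrm E$ is outer expectation.

In a NOS estimate of the kind used in [1,3], the transient term does not depend on the noise law. The noise term of any such estimate is therefore at least $\rho$.

Two lemmas are needed for the upper bound.

**Lemma 2.** Under Assumption 2, if $K$ is large enough in terms of $L$ and $\theta$, there is a $\lambda>0$ such that, for every $a\in[-1,1]$,

$$|x_i(t)-a|\le C\mathrm e^{-\lambda t}R_i(a)+C\int_0^t\mathrm e^{-\lambda(t-s)}\big(|\hat y_i(s)-a|+|d_{i1}(s)|+|d_{i2}(s)|\big)\,ds.$$

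Here $R_i(a)$ is the distance of $(z_i,x_i,\varsigma_i)(0)$ from the point $(z_i^a,a,-g_{i2}(z_i^a,a))$. This point is Lipschitz in $a$.

*Proof.* Drop the index $i$. Continuity and Assumption 2 give $g_1(z^a,a)=0$. Taking $z=z^{a'}$ in that assumption then gives $|z^{a'}-z^a|\le L|a'-a|/\theta$, which proves the last claim.

Put $\bar z=z-z^a$, $\bar x=x-a$, $\eta=\varsigma+g_2(z^a,a)-\bar x$ and $\bar g=g_2(z,x)-g_2(z^a,a)$. Then $|\bar g|\le L(|\bar z|+|\bar x|)$, and

$$\begin{aligned}
\bar z\dot{\bar z}&\le-\theta\bar z^2+L|\bar z||\bar x|+|\bar z||d_1|,\\
\dot\eta&=-(\eta+\bar g+\bar x+d_2),\\
\dot{\bar x}&=-K\bar x+K(\hat y-a)+\eta+\bar g+\bar x+d_2.
\end{aligned}$$

Let $2V=(L^2+1)\bar z^2/\theta+\eta^2+\bar x^2$. Using $L|\eta||\bar z|\le L^2\bar z^2+\eta^2/4$, the terms of $\dot V$ without inputs are at most

$$-\bar z^2-\tfrac34\eta^2-K\bar x^2+C|\bar x|(|\bar z|+|\eta|+|\bar x|),$$

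with $C$ independent of $K$. For large $K$, Young's inequality yields

$$\dot V\le-2\lambda V+C\sqrt V\,(|\hat y-a|+|d_1|+|d_2|). \tag{10}$$

The comparison lemma applied to $\sqrt V$ completes the proof. ∎

**Lemma 3.** Let $a(t)$ be sent over $e$, and let $\zeta$ be its filter block. In both versions of the communication layer, for $0<\lambda\le1/N$,

$$\begin{aligned}\|\zeta(t)-\Gamma(a(t))\|\le{}&C\mathrm e^{-\lambda t}\|\zeta(0)-\Gamma(a(t))\|\\&+C\int_0^t\mathrm e^{-\lambda(t-s)}\big(\|\Gamma(a(s))-\Gamma(a(t))\|+|\sigma_e(s)|\big)\,ds.\end{aligned}$$

*Proof.* Let $j$ be the sender. The right side of (9) is Lipschitz in $\tilde m_e$, uniformly for $\zeta_{e,l}\in[0,1]$. Moreover, $w_l$ equals 1 on $I_l$ and 0 on the other bands. Hence

$$\dot\zeta_{e,l}=\chi_l(s)\big(v_{j,l}(s)-\zeta_{e,l}\big)+O(|\sigma_e(s)|),$$

where $\chi_l$ is the indicator of $\{\ell_j=l\}$, or $\chi_l\equiv1$ in the parallel version. In both cases $\int_s^t\chi_l\ge(t-s)/N-1$. Fix $t$ and apply variation of constants to $s\mapsto\zeta_{e,l}(s)-v_{j,l}(t)$. ∎

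The proof of the lower bound combines the duplication argument of [7] with rare, long bursts of noise.

**Theorem 1.** Under Assumptions 1–3, for every algorithm there is a tolerable family $\mathcal T$ such that, for all $\mathbf S$,

$$\rho(\mathbf S)\ge\max\Big\{\min\{1,S_0/\varpi^2\},\ \frac1{n^2}\max_{A\in\mathcal M(\mathcal T)}\prod_{e\in A}\frac{S_e}{4+S_e}\Big\}\ge c\,\rho_{\mathcal T}(\mathbf S). \tag{11}$$

The constant $c$ depends only on $\mathcal G$ and $\varpi$. The bound holds even if the $\sigma_e$ are restricted to stationary, ergodic, zero-mean processes with at most two values.

*Proof.* Call $A\subseteq\mathcal E$ *harmful* if some choice of costs, initial states and intensities, with $\varphi_e=0$ outside $A$, admits a solution for $d\equiv0$ and $\sigma_e\equiv2$ such that

$$\limsup_{t\to\infty}\|\boldsymbol x(t)-\boldsymbol x^*\|\ge1/n.$$

Supersets of harmful sets are harmful.

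*Step 1: if $A\cup B$ contains a cut $\delta(U)$, then $A$ or $B$ is harmful.* Take two copies $U^+$ and $U^-$ of the agents in $U$, with costs $\varpi(x-1)^2/2$ and $\varpi(x+1)^2/2$, respectively. Take one copy of $U^c=\mathcal V\setminus U$, with costs $\varpi x^2/2$. Keep the internal links of the three groups, and let each link from $U^c$ to $U$ feed both copies. Feed a link $e\in\delta(U)$ from $U^-$ if $e\in A$, and from $U^+$ otherwise.

Fix a noise-free solution of this system. For $e\in\delta(U)$, let $m_e^\pm$ be the message produced by $U^\pm$.

The trajectories of $U^+\cup U^c$ solve the original network with $\sigma_e\equiv2$, with $\varphi_e=(m_e^--m_e^+)/2$ on $\delta(U)\cap A$, and with zero intensity elsewhere. Similarly, those of $U^-\cup U^c$ solve it with $\varphi_e=(m_e^+-m_e^-)/2$ on $\delta(U)\setminus A\subseteq B$. These intensities are deterministic and have norm at most 1.

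The two optima are $\pm|U|/n$, while an agent of $U^c$ follows the same trajectory in both solutions. Thus the upper limit of the error is at least $1/n$ in one of them.

*Step 2: a harmful set $A$ bounds the gain from below.* Let $\sigma_e$ take the values $2$ and $-S_e/2$ with probabilities $S_e/(4+S_e)$ and $4/(4+S_e)$. This law has mean zero and second moment $S_e$. Resample it at the times of a Poisson process of rate $\tau>0$, independently for different links. The resulting processes are stationary and ergodic.

With probability at least $\mathrm e^{-\tau t|A|}\prod_{e\in A}S_e/(4+S_e)$, all the $\sigma_e$ with $e\in A$ equal 2 throughout $[0,t]$. On this event, causality makes the harmful solution a solution on $[0,t]$. Letting $\tau\to0$ for each $t$ gives

$$\rho(\mathbf S)\ge n^{-2}\prod_{e\in A}\frac{S_e}{4+S_e}.$$

If $\emptyset$ is harmful, then $\rho\ge n^{-2}$ and we take $\mathcal T=\{\emptyset\}$. Otherwise, let $\mathcal T$ be the family of sets that are not harmful. It is tolerable by Step 1, and all members of $\mathcal M(\mathcal T)$ are harmful.

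*Step 3: local noise.* Let $a=\min\{1,\sqrt{S_0}/\varpi\}$. The costs $\varpi(x\mp a)^2/2$ with $d_{i3}\equiv\pm\varpi a$ give the measured gradient $\varpi x_i$ for both signs. The two instances have a common solution and optima $\pm a$, so $\rho(\mathbf S)\ge a^2$.

The last inequality in (11) holds because $S_0,S_e\le1$ and (5) has finitely many terms. ∎

The link noises in this proof are bounded, piecewise constant and ergodic. They therefore also obey the weak law of large numbers assumed in [1].

For the upper bound, let $R$ be the distance of the full initial state from the following noise-free equilibrium. It has $y=x_i=x^*$, $z_i=z_i^{x^*}$, $\varsigma_i=-g_{i2}(z_i^{x^*},x^*)$ and $b_i=\nabla f_i(x^*)/\Lambda$, and each filter block equals the encoding of the number sent to it.

**Theorem 2.** Under Assumptions 1–3, let $\mathcal T$ be tolerable and $\gamma\ge\max_{A\in\mathcal M(\mathcal T)}|A|$. There are $K,\varepsilon>0$, independent of $\mathbf S$, such that both versions of the algorithm (6)–(9) satisfy

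$$\mathrm E\|\boldsymbol x(t)-\boldsymbol x^*\|^2\le CR^2\mathrm e^{-ct}+C\rho_{\mathcal T}(\mathbf S),\qquad t\ge0. \tag{12}$$

All constants depend only on $\mathcal G,\mathcal T,\gamma,\varpi,\bar\nu,L$ and $\theta$.

*Proof.* Fix $K$ as in Lemma 2, choose $\lambda\le1$ suitable for Lemmas 2 and 3, and put $\nu=\lambda/2$. Steps 1–3 are pathwise and hold for every solution and every $\gamma\ge1$. The constants in Steps 1 and 2 do not depend on $\varepsilon$.

Call a function $P\ge0$ an *envelope* if $\mathrm e^{\nu t}P(t)$ is nondecreasing. Sums, maxima and minima of envelopes are envelopes. Define

$$\begin{aligned}
Y(t)&=\int_0^t\mathrm e^{-\nu(t-s)}|\dot y(s)|\,ds, &
W(t)&=R\mathrm e^{-\nu t}+\int_0^t\mathrm e^{-\nu(t-s)}\sum_{i,l}|d_{il}(s)|\,ds,\\
Z_e(t)&=\min\Big\{1,\int_0^t\mathrm e^{-\nu(t-s)/\gamma}|\sigma_e(s)|\,ds\Big\}, &
Z(t)&=\min_{A\in\mathcal T}\max_{e\notin A}Z_e(t).
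\end{aligned}$$

Then $Y$, $W$, $Z_e^\gamma$, $Z^\gamma$ and $Q=Y+W+Z^\gamma$ are envelopes. For $s\le t$,

$$|y(s)-y(t)|\le\mathrm e^{\nu(t-s)}Y(t),\qquad R+|y(t)-x^*|\le2\mathrm e^{\nu t}(Y+W)(t). \tag{13}$$

*Step 1: one link.* Suppose that a number $a$ sent over $e$ satisfies $|a-\psi(y)|\le P$ at all times. Here $P\ge Y+W$ is an envelope, $\psi:[-1,1]\to[-1,1]$ is 1-Lipschitz, and $\psi(x^*)$ is the equilibrium value of $a$. We claim that

$$|[a]_e-\psi(y)|\le C(P+Z_e^\gamma). \tag{14}$$

By (13), $|a(s)-a(t)|\le3\mathrm e^{\nu(t-s)}P(t)$. Hence (2) gives

$$\|\Gamma(a(s))-\Gamma(a(t))\|\le C\mathrm e^{\nu(t-s)}P(t)^{1/\gamma}.$$

Also, $\|\zeta(0)-\Gamma(\psi(x^*))\|\le\min\{R,\sqrt D\}\le CR^{1/\gamma}$. Together with (2) and (13), this gives $\|\zeta(0)-\Gamma(a(t))\|\le C\mathrm e^{\nu t}P(t)^{1/\gamma}$.

Substitute these bounds into Lemma 3. Its left side is at most $\sqrt D$, so the noise integral can be truncated at 1. We obtain $\|\zeta-\Gamma(a)\|\le C(P^{1/\gamma}+Z_e)$. The second inequality in (2) now proves (14).

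*Step 2: the trees and the votes.* Induction along $T_h^+$, using (14) with $\psi(y)=y$, gives

$$|y_i^h-y|\le C\Big(Y+W+\sum_{e\in T_h^+}Z_e^\gamma\Big).$$

At a given time, let $A_0$ attain the minimum that defines $Z$. If one component of $h$ is $A_0$, then every link of $T_h^+$ and $T_h^-$ has $Z_e\le Z$. For any array $(a^h)$,

$$\min_Ba^{(A_0,B)}\le\operatorname{vote}(a^h)\le\max_Aa^{(A,A_0)}. \tag{15}$$

Consequently $|\hat y_i-y|\le CQ$ at all times.

Fix $t$ and apply Lemma 2 with the constant $a=y(t)$. By (13), $|\hat y_i(s)-y(t)|\le C\mathrm e^{\nu(t-s)}Q(t)$ and $R_i(y(t))\le C\mathrm e^{\nu t}Q(t)$. Therefore

$$|x_i-y|\le CQ. \tag{16}$$

Assumption 1 gives $|\nabla f_i(y)|\le2\bar\nu$, so every partial sum of the numbers $\nabla f_i(y)/\Lambda$ lies in $[-1,1]$. Variation of constants, (13) and (16) yield

$$\begin{aligned}|b_i(t)-\nabla f_i(y(t))/\Lambda|\le{}&\mathrm e^{-t}\big(R+|y(t)-x^*|\big)\\&+C\int_0^t\mathrm e^{-(t-s)}\big(|x_i(s)-y(t)|+|d_{i3}(s)|\big)\,ds\le CQ(t).\end{aligned}$$

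Now induct from the leaves of $T_h^-$, taking $\psi$ to be the sum of $\nabla f_j/\Lambda$ over the relevant subtree. Saturation does not increase the error, so (14) gives

$$|q_1^h-\nabla f(y)/\Lambda|\le C\Big(Q+\sum_{e\in T_h^-}Z_e^\gamma\Big).$$

By (15), there is a constant $C_1$ such that

$$|\operatorname{vote}(q_1^h)-\nabla f(y)/\Lambda|\le C_1Q. \tag{17}$$

*Step 3: closing the loop.* Let $\kappa=\varpi/(2\bar\nu)$ and $\tilde y=|y-x^*|$. The map $y\mapsto\operatorname{sat}(y-\nabla f(y)/\Lambda)$ fixes $x^*$ and is $(1-\kappa)$-Lipschitz. From (6) and (17), almost everywhere,

$$\dot{\tilde y}\le-\varepsilon\kappa\tilde y+\varepsilon C_1Q,\qquad \dot Y\le-\nu Y+\varepsilon\tilde y/2+\varepsilon C_1Q.$$

Choose $\varepsilon$ with $\varepsilon(2C_1+\kappa^2/2)\le\kappa\nu$, and put $X=\tilde y+\kappa Y$. Then $X(0)\le R$ and, using (16),

$$\dot X\le-\tfrac{\varepsilon\kappa}2X+2\varepsilon C_1(W+Z^\gamma),\qquad |x_i-x^*|\le C(X+W+Z^\gamma). \tag{18}$$

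*Step 4: second moments.* The set $\{e:Z_e\ge Z\}$ is not in $\mathcal T$, because otherwise it would give a value smaller than $Z$ in the minimum. It therefore contains some $A\in\mathcal M(\mathcal T)$. Since $Z\le1$ and $\gamma\ge|A|$, we have $Z^\gamma\le\prod_{e\in A}Z_e$.

The variables $Z_e(t)$ are independent, and Minkowski's inequality gives $\mathrm EZ_e^2\le(\gamma/\nu)^2S_e$. Hence

$$\mathrm EZ^{2\gamma}\le\sum_{A\in\mathcal M(\mathcal T)}\prod_{e\in A}\mathrm EZ_e^2\le C\sum_{A\in\mathcal M(\mathcal T)}\prod_{e\in A}S_e. \tag{19}$$

Likewise, $(\mathrm EW^2)^{1/2}\le R\mathrm e^{-\nu t}+C\sqrt{S_0}$. Integrating (18) bounds the error of every solution by the same measurable function of the noises. A further application of Minkowski's inequality gives (12). ∎

The proof uses only the bound $\|\varphi_e\|\le1$ along a solution. It therefore also covers the bounded state-dependent intensities of [1].

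**Corollary 1.** Under Assumptions 1–3, a function of $\mathbf S$ bounds the gain of some algorithm up to a constant factor if and only if it is at least $c\rho_{\mathcal T}$ for some $c>0$ and some tolerable $\mathcal T$. If $S_e=S$ on all links, the optimal gain has order

$$S_0+S^{\lceil k/2\rceil},$$

even among algorithms tuned to $S_0$ and $S$.

*Proof.* The first claim follows from Theorems 1 and 2. For the upper bound in the second, take $\mathcal T_r$ and $\gamma=r$. For the lower bound, split a minimum cut into two sets of size at most $r$. Any tolerable family omits one of them, so $\mathcal M(\mathcal T)$ has a member of size at most $r$. The constant in (11) is the same for all algorithms. ∎

**Remark 2.** For $\mathcal T_r$, a much smaller implementation suffices. By Edmonds' theorem [15], a digraph of edge connectivity $k$ has $k$ link-disjoint spanning trees directed away from any given root. Reversing the links gives $k$ such trees directed toward it. Use these trees, and let the vote be the $r$th smallest value.

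Here $Z$ is the $r$th largest of the $Z_e$, so at most $r-1$ trees of each kind contain a link with $Z_e>Z$. Since $k\ge2r-1$, the vote lies between two values from the remaining trees. This replaces (15), and the rest of the proof is unchanged. As $D=O(r)$, each incoming link needs only $O(k^2)$ filters, regardless of $n$.

The next result is a network analogue of Ziv's bound [11]. Consider the costs $f_1=\varpi(x-a)^2/2$ and $f_i=\varpi x^2/2$ for $i>1$, with $a\in[0,1]$. For $0<\alpha\le1$, call an algorithm *$\alpha$-regular* if it has noise-free solutions for these costs whose messages satisfy $\|m_e^a(t)-m_e^0(t)\|\le Ha^\alpha$ for all $a,e,t$ and some $H\ge1$.

**Proposition 1.** Under Assumptions 1–3, with $S_0=0$ and $S_e=S$, the optimal exponent of $S$ among $\alpha$-regular algorithms is $\min\{1/\alpha,r\}$.

*Proof.* Put $a=(\sqrt S/H)^{1/\alpha}$. Combine the trajectory of agent 1 from solution $a$ with those of the other agents from solution 0. This solves the network with parameter $a$, for $\sigma_e\equiv\sqrt S$ and suitable intensities of norm at most 1. Agent 2 thus follows the same trajectory in two instances whose optima differ by $a/n$. Hence $\rho\ge a^2/(4n^2)=cS^{1/\alpha}$. Corollary 1 also gives $\rho\ge cS^r$.

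Conversely, use $\mathcal T_r$ with $\gamma=1/\alpha$. The equilibria of this algorithm and (2) show that it is $\alpha$-regular. If $\gamma\ge r$, apply Theorem 2. Otherwise, replace (19) by $\mathrm EZ^{2\gamma}\le(\mathrm EZ^{2r})^{\gamma/r}\le CS^\gamma$. ∎

**Remark 3.** The bound $cS^{1/\alpha}$ does not use the amplitude constraint. The algorithm of [1] has equilibria whose transmitted variables are linear in $a$, so it is 1-regular. No choice of its two parameters can improve the order of its gain. More generally, voting with Lipschitz messages cannot beat the linear order, and neither can any coding when $k\le2$.

It remains to examine the role of the intensities. Call the link noise *unmodulated* if each $\varphi_e$ is constant and each $\sigma_e$ is wide-sense stationary and mean-square continuous.

Call an algorithm *bounded autonomous* if two conditions hold. Each agent, including its plant, is a finite-dimensional time-invariant differential equation with a continuous right side, whose messages are continuous functions of its state. For each admissible cost, the agent also has a nonempty compact convex set of initial states that no solution leaves when $d=0$ and the received signals have norm at most 1.

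**Theorem 3.** Suppose that Assumptions 1–3 hold, and restrict the link noise to be unmodulated.

(i) Theorem 1 and Corollary 1 remain true within the class of bounded autonomous algorithms.

(ii) There is an algorithm with a common clock and vector messages of unlimited bandwidth such that

$$\mathrm E\|\boldsymbol x(t)-\boldsymbol x^*\|^2\le C\Big(R^2+\sum_eS_e\Big)\mathrm e^{-ct}+CS_0.$$

*Proof.* (i) The duplicated system in the proof of Theorem 1 has a continuous vector field $F$ and a compact convex invariant set $\mathcal K$. Let $\Pi$ be the projection onto $\mathcal K$. By Brouwer's theorem, the map $v\mapsto\Pi(v+F(v))$ has a fixed point $v$. It satisfies $F(v)^{\mathrm T}(v'-v)\le0$ for all $v'\in\mathcal K$. Letting $v'$ run along a solution starting at $v$ gives $\|F(v)\|^2\le0$.

Thus the duplicated system has an equilibrium. If we use it as the solution in Step 1, all intensities are constant. The proof then applies with harmful sets defined by constant intensities, and the processes in Step 2 are stationary and mean-square continuous.

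For the upper bound, the parallel version is bounded autonomous. Its states $y,b_i,\zeta_{e,l}$ stay in a box, and (10) with $a=0$ and $|\hat y_i|\le1$ provides an invariant ellipsoid for $(z_i,x_i,\varsigma_i)$.

(ii) We use the classical spread-spectrum idea. Take $\mathcal T=\{\emptyset\}$ and $\gamma=1$. Send $m_j=\exp(\mathrm i\,\mathrm e^t)v_j/\sqrt N\in\mathbb C^N$, and replace (9) by

$$\dot\zeta_{e,l}=-\zeta_{e,l}+\sqrt N\operatorname{Re}\big(\exp(-\mathrm i\,\mathrm e^t)\,\tilde m_{e,l}\big).$$

By linearity, Lemma 3 holds with its noise integral replaced by $|G_e(t)|$, where

$$G_e(t)=\int_0^t\mathrm e^{s-t}\exp(-\mathrm i\,\mathrm e^s)\sigma_e(s)\,ds.$$

Steps 1–3 of Theorem 2 then hold with the envelopes $Z_e(t)=\sup_{s\le t}\mathrm e^{-\nu(t-s)}|G_e(s)|$. Boundedness of $\zeta$ is not needed here, because $\gamma=1$ and $Z_e$ is not truncated.

Van der Corput's lemma [16, Chapter VIII] states that $|\int\exp(\mathrm i\Phi)|\le8\mu^{-1/2}$ over any interval on which $|\Phi''|\ge\mu$. For $\Phi(s)=\omega s-\mathrm e^s$, the function $\Theta(s)=\int_s^t\exp(\mathrm i\Phi)$ therefore satisfies $|\Theta(s)|\le8\mathrm e^{-s/2}$. Integration by parts gives, uniformly in $\omega\in\mathbb R$,

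$$\Big|\int_0^t\mathrm e^{s-t}\exp(\mathrm i\Phi(s))\,ds\Big|=\Big|\mathrm e^{-t}\Theta(0)+\int_0^t\mathrm e^{s-t}\Theta(s)\,ds\Big|\le24\mathrm e^{-t/2}.$$

By Bochner's theorem, the correlation function of $\sigma_e$ has a spectral measure of mass at most $S_e$. Thus $\mathrm E|G_e(t)|^2\le24^2S_e\mathrm e^{-t}$.

Finally, $\frac{d}{dt}|G_e|^2\le-2|G_e|^2+2|G_e||\sigma_e|$ and $\nu\le1$. It follows that

$$\mathrm EZ_e(t)^2\le2\int_0^t\mathrm e^{-2\nu(t-s)}\mathrm E\big(|G_e(s)||\sigma_e(s)|\big)\,ds\le CS_e\mathrm e^{-ct}.$$

Substitution into (18) proves the claim. ∎

**Remark 4.** The carrier in (ii) has exponentially growing frequency. Its purpose is to show that part (i) fails for unrestricted algorithms. In all the results above, the estimates concern $\boldsymbol x$ and not the internal filters. The lower bounds concern estimates that are uniform over noise laws, and they do not describe the long-run error under one fixed ergodic law.

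## 4 Applications to the average consensus problem

Suppose that agent $i$ stores a value $a_i\in[-1,1]$ and that all agents must approach $x^*=\frac1n\sum_ia_i$. As in [1], this is the DOP with $f_i=(x-a_i)^2/2$.

**Theorem 4.** Under Assumptions 2 and 3, the classification in Corollary 1 holds for average consensus. If $S_0=0$ and $S_e=S$, every algorithm has gain at least

$$\frac1{n^2}\Big(\frac S{4+S}\Big)^{\lceil k/2\rceil},$$

and the algorithm of Remark 2 has gain at most $CS^{\lceil k/2\rceil}$.

*Proof.* These costs satisfy Assumption 1 with $\varpi=\bar\nu=1$, so Theorem 2 applies. The proof of Theorem 1 uses only costs of this form, so its lower bound applies as well. ∎

## 5 Examples

Consider eight agents with $S_0=0$ and equal link powers. Corollary 1 gives the following orders.

| Topology | $k$ | Optimal gain |
|---|---|---|
| Directed ring | 1 | $S$ |
| Bidirectional ring | 2 | $S$ |
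| Bidirectional cube | 3 | $S^2$ |
| Complete digraph | 7 | $S^4$ |

By Remark 3, the gain of the algorithm in [1] is at least of order $S$ in all four cases.

Next, consider two agents with three parallel links in one direction, a noise-free return link, and $S_0=0$. No member of a tolerable family contains the return link, since that link is a cut. If the family contains a pair of forward links, it cannot contain the third as a singleton. The four best gains are therefore

$$S_1,\qquad S_2,\qquad S_3,\qquad S_1S_2+S_1S_3+S_2S_3.$$

In particular, no single algorithm has gain $O(\min\{S_1,S_2\})$. Even unlimited memory and feedback do not allow it to match the better of two links whose quality is unknown.

## 6 Conclusion

For deterministic algorithms with bounded messages and independent link noises of bounded power, the optimal NOS gains have been classified up to constant factors. Local noise enters linearly, while link noise of equal power enters with exponent $\lceil k/2\rceil$. The matching algorithm uses the digraph, a designated root, and exact evaluation of its encoder and decoder. Its constants have not been optimized and may be large. Sharp constants, designs for an unknown digraph, and randomized algorithms are left open.
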